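\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\p}{\mathbb P}
\newcommand{\e}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\J}{\mathcal J}

\title{\Large\bf Which Phase Processes Admit the Ergodicity Criteria\\
for the $GI/G/1$-type Markov Chain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With finitely many phases, the geometric, strong and polynomial ergodicity
of a $GI/G/1$-type Markov chain can be read from its blocks. We determine
how far these criteria extend when the phase is an autonomous ergodic Markov
chain on a countable set, and the blocks are averaged over its stationary
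law. Light-tailed blocks imply geometric ergodicity for all chains with
negative drift if and only if a power of the phase kernel is hyperbounded.
An $l$th moment, $l>1$, implies ergodicity of degree $l$ for all such chains
if and only if the kernel has an $L^2$ spectral gap. The criterion for strong
ergodicity survives if and only if the kernel is strongly ergodic. The first
two conditions are cases of one expansion inequality, which also settles a
scale of intermediate rates. For every kernel that violates it, we construct
a counterexample of $M/G/1$ type.
\end{abstract}

\section{Introduction}

An ergodicity criterion is most useful when it involves only the one-step
data of a model. For the $GI/G/1$-type Markov chain with finitely many
phases, Mao, Tai, Zhao and Zou~\cite{MTZZ} gave three such criteria, building
on H{\o}jgaard and M{\o}ller~\cite{HM} and Jarner and Tweedie~\cite{JT}.
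Geometric ergodicity corresponds to light-tailed upward blocks, strong
ergodicity to a defect in the sum of the interior blocks, and polynomial
ergodicity to a moment of the upward blocks. They also linked the first and
third properties to the stationary tail.

In many models the phase is itself a queue length or the age of a source, so
there are infinitely many phases. Finite-phase results can then fail; see
Kroese, Scheinhardt and Taylor~\cite{KST}. We fix a phase process and ask
whether a given criterion is valid for \emph{every} chain that it drives.

Related work is of two kinds. The first gives sufficient conditions for
dependent increments to behave like independent ones. Daley and
Rolski~\cite{DR} extended the moment theorem of Kiefer and
Wolfowitz~\cite{KW} under mixing conditions. Shao~\cite{Shao} proved moment
inequalities under $\rho$-mixing, and Wu~\cite{Wu} obtained large deviations
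for uniformly integrable kernels, which include hyperbounded ones. The second
kind uses regeneration. Alsmeyer and Buckmann~\cite{AlBu} expressed moment
criteria for Markov random walks through cycle variables. Adamczak and
Bednorz~\cite{AdBe} bounded Orlicz norms of cycle sums by those of the
summand and of the cycle length. Their bounds lose integrability, and are
optimal over all chains with a given integrability of the cycle length. Our
question is which individual kernels cause no loss. The closest equivalences
that we know concern symmetric operators. Roberts and Rosenthal~\cite{RR}
characterized finite asymptotic variance of all $L^2$ functions by a spectral
gap, and Gross~\cite{Gross} related hypercontractivity to semiboundedness of
perturbed generators. We do not assume reversibility.

The main contributions are the following necessary and sufficient conditions
on the phase kernel $A$. The phase is assumed to move by $A$ at all levels,
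including level $0$. The first three rows refer to chains with negative drift,
and to blocks averaged over the stationary law of $A$.
\begin{center}\small
\begin{tabular}{lll}
\hline
Statement for all chains driven by $A$ & holds if and only if & \\
\hline
light tails $\Rightarrow$ geometric ergodicity
 & a power of $A$ is hyperbounded & Thm.~\ref{thm:geo}\\
$l$th moment $\Rightarrow$ ergodicity of degree $l$
 & $A$ has an $L^2$ spectral gap & Cor.~\ref{cor:poly}\\
$\Phi$-moment $\Rightarrow$ $\Phi$-ergodicity
 & $A$ is $\Phi$-expanding & Thm.~\ref{thm:sub}\\
defect $\Leftrightarrow$ strong ergodicity
 & $A$ is strongly ergodic & Thm.~\ref{thm:strong}\\
\hline
\end{tabular}
\end{center}
Here $l>1$, and $\Phi$ is a rate in the sense of Definition~\ref{def:rate}.
The last row is elementary. Necessity in the other rows comes from one
construction, Theorem~\ref{thm:counter}, which gives a counterexample over
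every kernel that lacks the stated property. Thus no weaker hypothesis on
the phase process can suffice. For instance, geometric ergodicity of the
phase does not save the polynomial criterion, and strong ergodicity together
with reversibility does not save the geometric one.

For reflected chains with uniformly bounded mean downward jumps, the first
three implications can be reversed, and the stationary tail gives a third
equivalent condition. With infinitely many phases, the equivalence always
fails if the downward jumps are merely required to have a finite stationary
mean (Theorem~\ref{thm:down}).

Section~2 describes the model and proves the spectral and regenerative
lemmas. Section~3 contains the lower bounds and the counterexamples.
Sections~4--6 treat geometric, strong, and polynomial and intermediate
ergodicity in turn. Section~7 applies the conditions to specific phase
processes.

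\section{The $GI/G/1$-type Markov chain with countably many phases}

Let $A$ be an irreducible, aperiodic, positive recurrent stochastic matrix on
a finite or countable set $\J$. Let $\mu$ be its stationary distribution and
$\be$ the column vector of ones. A \emph{chain over $A$} is an irreducible
aperiodic Markov chain $(Z_t,J_t)$ on $\mathbb Z_+\times\J$ with transition
matrix
\[
P=\begin{pmatrix}
B_0&B_1&B_2&\cdots\\
B_{-1}&A_0&A_1&\cdots\\
B_{-2}&A_{-1}&A_0&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix},
\]
whose nonnegative blocks satisfy
\begin{equation}\label{eq:blocks}
\sum_{k\in\mathbb Z}A_k=A,\qquad \sum_{k\ge0}B_k=A,\qquad
B_{-k}=A-\sum_{j>-k}A_j\quad(k\ge1).
\end{equation}
We call $Z_t$ the level and $J_t$ the phase. Put $a_k=\mu A_k\be$ and
$b_k=\mu B_k\be$. The chain is \emph{stable} if
\[
\sum_{k\ge1}k(a_k+b_k)<\infty\quad\text{and}\quad
-\infty\le\sum_{k\in\mathbb Z}ka_k<0 .
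\]
A stable chain is positive recurrent (Lemma~\ref{lem:cycle}), and $\pi_k$
denotes its stationary vector at level $k$. The chain is \emph{reflected} if
$B_k=A_k$ for $k\ge1$. It is \emph{regular} if it is stable, reflected, and
\begin{equation}\label{eq:down}
b:=\sup_{i\in\J}\sum_{k\ge1}k\,(A_{-k}\be)(i)<\infty .
\end{equation}
Condition \eqref{eq:down} holds for chains of $M/G/1$ type, that is, when
$A_k=0$ for $k\le-2$.

\begin{Def}\label{def:rate}
A \emph{rate} is a function
\[
\Phi(x)=\exp\int_1^x D(t)\,\frac{dt}{t}\quad(x>0),\qquad\Phi(0)=0,
\]
where $D:[0,\infty)\to(1,\infty)$ is continuous and nondecreasing, and either
$D(x)/x^\beta$ is nonincreasing for some $\beta\in(0,1)$ (a
\emph{subgeometric} rate), or $D(x)=\max(2,x)$ (the \emph{geometric} rate).
We write $V\in L^\Phi$ if $\e\Phi(\varepsilon|V|)<\infty$ for some
$\varepsilon>0$.
\end{Def}

For large $x$ and up to constant factors, the rates include $x^l$ for $l>1$,
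$\exp((\log x)^a)$ for $a>1$, and $\exp(x^\beta)$ for $0<\beta\le1$. Every
rate is convex and log-concave, and $\Phi(x)/x\to\infty$. Hence $L^\Phi$ is a
vector subspace of $L^1$ that contains every variable with an exponential
moment. For $\lambda\ge1$ and $x>0$,
\begin{equation}\label{eq:growth}
\frac{\Phi(\lambda x)}{\Phi(x)}\ge\lambda^{D(x)},
\qquad\text{and for subgeometric rates}\qquad
\frac{\Phi(\lambda x)}{\Phi(x)}\le e^{D(x)\lambda^\beta/\beta}.
\end{equation}

Let $\tau_F$ be the first time $t\ge1$ at which a chain is in the set $F$. An
irreducible chain is \emph{$\Phi$-ergodic} if $\tau_x\in L^\Phi$ under $\p_x$
for one state $x$, and then for all states by Lemma~\ref{lem:solid}. For
$\Phi(x)=x^l$ this is ergodicity of degree $l$. For the geometric rate and an
aperiodic chain it is geometric ergodicity \cite[Theorem~15.0.1]{MT}. We
compare three properties of a stable chain:
\begin{itemize}
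\item[(M)] $\sum_{k\ge1}\Phi(\varepsilon k)(a_k+b_k)<\infty$ for some
$\varepsilon>0$;
\item[(E)] $P$ is $\Phi$-ergodic;
\item[(T)] $\sum_{k\ge1}\Phi'(\varepsilon k)\,\pi_k\be<\infty$ for some
$\varepsilon>0$.
\end{itemize}

\begin{remark}
For $\Phi(x)=x^l$, (T) is a moment of order $l-1$. Theorem~5.3 of
\cite{MTZZ} is stated with order $l$. The order must be $l-1$ already for a
single phase, by \cite{KW}.
\end{remark}

For a nonempty set $S\subset\J$, define $x_S$ by $\Phi(x_S)=1/\mu(S)$, and let
\[
s_n(S)=\p_\mu(J_1,\dots,J_n\in S\mid J_0\in S).
\]

\begin{Def}\label{def:exp}
$A$ is \emph{$\Phi$-expanding} if there are $n\ge1$, $c>0$ and $\delta_0>0$
such that
\[
s_n(S)\le e^{-cD(x_S)}\qquad\text{whenever }0<\mu(S)\le\delta_0 .
\]
\end{Def}

This limits how long the phase can stay in a rare set. It holds vacuously when
$\J$ is finite. Below, $C$ denotes a finite constant that may change from line
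to line.

\subsection{Spectral properties of the phase process}

Norms and inner products without a subscript are those of $L^2(\mu)$. A
function inside an operator norm acts by multiplication. Put $\Pi=\be\mu$. We
say that $A$ has a \emph{spectral gap} if $\|A^n-\Pi\|\to0$. We call $A^n$
\emph{hyperbounded} if it is bounded from $L^p(\mu)$ to $L^2(\mu)$ for some
$p\in(1,2)$. Fix a phase $o$, and put
\[
\sigma=\min\{t\ge1:J_t=o\},\qquad K(i,j)=A(i,j)\one_{\{j\ne o\}},\qquad
G=\sum_{t\ge0}K^t .
\]
The first lemma is Cheeger's inequality, as in Lawler and Sokal~\cite{LS}.

\begin{Lem}\label{lem:gap}
If $A$ is $\Phi$-expanding, then $A$ has a spectral gap, $\|G\|<\infty$, and
$\sigma$ has an exponential moment under $\p_o$.
\end{Lem}

\begin{proof}
Choose a finite set $F$ with $\mu(F^c)\le\delta_0$. For $S\subset F^c$, a
union bound over the time of leaving $S$ gives
$\p_\mu(J_0\in S,J_1\notin S)\ge h\mu(S)$, where $h=(1-e^{-c})/n$. Let
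$u\ge0$ vanish on $F$, and write $u_t=u(J_t)$. Integrating over the level sets
of $u^2$ and using the Cauchy--Schwarz inequality,
\[
h\|u\|^2\le\e_\mu(u_0^2-u_1^2)^+=\tfrac12\e_\mu|u_0^2-u_1^2|
\le\|u\|\big(2\|u\|^2-2\langle u,Au\rangle\big)^{1/2}.
\]
So $\langle u,Au\rangle\le(1-h^2/2)\|u\|^2$. The matrix
$\one_{F^c}A\one_{F^c}$ is nonnegative. Therefore its numerical radius, and
hence its spectral radius, is at most $1-h^2/2$.

Both $A-\Pi$ and $K$ are finite-rank perturbations of this operator, so any of
their spectral values of modulus at least $1$ is an eigenvalue. Their powers
are uniformly bounded and tend to zero on bounded functions, hence strongly.
There is thus no such eigenvalue, and both spectral radii are less than $1$.
Finally, $\p_o(\sigma>t)=(K^t\be)(o)\le\mu(o)^{-1/2}\|K^t\|$.
\end{proof}

Definition~\ref{def:exp} concerns only uninterrupted stays in a set. The next
lemma turns it into an operator bound, which also controls returns.

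\begin{Lem}\label{lem:op}
Let $A$ be $\Phi$-expanding and $\eta>0$. There are $n\ge1$ and $c_1,x_0>0$
such that
\[
\|A^n\sqrt w\,\|\le\eta\,e^{-c_1D(x)}
\]
for all $x\ge x_0$ and all $w:\J\to[0,1]$ with $\mu(w)\le1/\Phi(x)$.
\end{Lem}

\begin{proof}
If $D$ is bounded, use Lemma~\ref{lem:gap} and
$\|A^n\sqrt w\|\le\|A^n-\Pi\|+\mu(w)^{1/2}$.

Suppose that $D(x)\to\infty$. Take $n$ and $c$ from
Definition~\ref{def:exp}, with $c\le1/4$. For large $x$ put
$\delta=1/\Phi(x/2)$ and $\rho=e^{-cD(x/2)}$. Then $s_n(S)\le\rho$ whenever
$0<\mu(S)\le\delta$. By \eqref{eq:growth} and $2c<\log2$,
\[
\mu(w)\le2^{-D(x/2)}\delta\le\delta\rho^2/(n+1).
\]
So $T_0=\{w>\rho\}$ has measure at most $\delta\rho/(n+1)$.

For $T\subset T_0$ let
\[
S'=\{i:\p_i(J_t\in T\text{ for some }0\le t\le n)>\sqrt\rho\,\}.
\]
By Markov's inequality, $\mu(S')\le(n+1)\mu(T)/\sqrt\rho\le\delta$. A path
with $J_n\in T$ either stays in $S'$ at times $0,\dots,n$, or reaches $T$
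within $n$ steps of its first visit to the complement of $S'$. Hence, for
every $S\subset\J$,
\begin{equation}\label{eq:two}
\p_\mu(J_0\in S,J_n\in T)\le\rho\,\mu(S')+\sqrt\rho\,\mu(S)
\le\kappa^2\big(\mu(S)+\mu(T)\big),
\end{equation}
where $\kappa^2=(n+1)\sqrt\rho$.

Let $u,v\ge0$, with $v$ supported in $T_0$. Then
\[
\langle u,A^nv\rangle=\int_0^\infty\!\!\int_0^\infty
\p_\mu\big(u(J_0)>s,\ v(J_n)>t\big)\,ds\,dt .
\]
On $\{t\le\kappa s\}$ bound the integrand by $\mu(u>s)$, and on
$\{s\le\kappa t\}$ by $\mu(v>t)$. These regions contribute at most
$\kappa(\|u\|^2+\|v\|^2)/2$. On the rest we have $t<s/\kappa$ and
$s<t/\kappa$, and \eqref{eq:two} gives the same bound. Thus
$\|A^n\one_{T_0}\|\le2\kappa$, and $\|A^n\sqrt w\|\le2\kappa+\sqrt\rho$. Since
$D(x/2)\ge D(x)/2$, the lemma follows with $c_1=c/16$.
\end{proof}

At the two ends of the scale, expansion is a familiar property. Part~(b) below
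is related to the connection between hypercontractivity and small-set
expansion of graphs; see~\cite{BBH}.

\begin{Lem}\label{lem:ident}
\textup{(a)} If $D$ is bounded, then $A$ is $\Phi$-expanding if and only if it
has a spectral gap.

\textup{(b)} If $D(x)/\log\Phi(x)$ is bounded away from $0$ and $\infty$ for
large $x$, then $A$ is $\Phi$-expanding if and only if some power of $A$ is
hyperbounded.
\end{Lem}

\begin{proof}
We have $\mu(S)s_n(S)\le\langle\one_S,A^n\one_S\rangle$. Therefore
\[
s_n(S)\le\|A^n-\Pi\|+\mu(S),\qquad
s_n(S)\le\|A^n\|_{p\to2}\,\mu(S)^{1/p-1/2}.
\]
This proves both ``if'' statements, and Lemma~\ref{lem:gap} completes~(a).

For the converse in (b), apply Lemma~\ref{lem:op} with $w=\one_T$ and $x=x_T$.
It gives $\|A^n\one_T\|\le C\mu(T)^\alpha$ for some $\alpha>0$, first for
small sets $T$ and then for all $T$. Choose $p\in(1,2)$ with
$p(1/2+\alpha)>1$. If $\|v\|_p=1$, the set $\{2^j\le|v|<2^{j+1}\}$ has measure
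at most $2^{-jp}$. Hence
\[
\|A^nv\|\le1+C\sum_{j\ge0}2^{j+1}2^{-jp(1/2+\alpha)}<\infty.\qedhere
\]
\end{proof}

\subsection{Cycles of the phase process}

The three lemmas here are of a standard kind, and we prove them for the rates
that we need. The second uses the drift method of~\cite{DFMS}. See Foss and
Prasolov~\cite{FP} for related results on intermediate moments of ladder
epochs.

\begin{Lem}\label{lem:solid}
Let $F$ be a nonempty finite set of states of an irreducible chain. If
$\tau_F\in L^\Phi$ under $\p_x$ for all $x\in F$, then $\tau_y\in L^\Phi$
under $\p_y$ for every state $y$.
\end{Lem}

\begin{proof}
If $y\notin F$, some excursion from $F$ visits $y$ with positive probability.
So $\tau_F\in L^\Phi$ under $\p_y$, and we may assume that $y\in F$. The
function $\Psi(x)=\Phi(1+x)$ is log-concave with $\Psi(0)=1$, so
$\Psi(x+x')\le\Psi(x)\Psi(x')$. Given the successive states visited in $F$,
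the excursion lengths are independent. They have finitely many possible laws,
all in $L^\Phi$. Hence $\e_y\Psi(\varepsilon\tau_y)\le\e_y\,m(\varepsilon)^N$,
where $m(\varepsilon)\to1$ as $\varepsilon\to0$, and $N$ is the number of
excursions up to the return to $y$. Since $F$ is finite, $N$ has an
exponential moment.
\end{proof}

\begin{Lem}\label{lem:walk}
Let $(Y_n,\sigma_n)$ be i.i.d., with $\sigma_1\ge0$, $\sigma_1\in L^\Phi$,
$Y_1^+\in L^\Phi$ and $-\infty\le\e Y_1<0$. Let $V\ge0$ be in $L^\Phi$ and
independent of this sequence. If
$N=\min\{n\ge0:V+Y_1+\dots+Y_n\le0\}$, then
$\sigma_1+\dots+\sigma_N\in L^\Phi$.
\end{Lem}

\begin{proof}
Truncation from below only increases $N$, so assume that $Y_n\ge-m$ for a
constant $m$. Choose $c>0$ such that $W_n=Y_n+c\sigma_n$ has negative mean. We
claim that for each small $\varepsilon>0$ there is $v_0$ with
\begin{equation}\label{eq:super}
\e\Phi(v+\varepsilon W_1)\le\Phi(v),\qquad v\ge v_0 .
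\end{equation}
For the geometric rate this says that $\e e^{\varepsilon W_1}\le1$.

Let $\Phi$ be subgeometric. For $s\ge1$ put $t_0=sD(s)^{-1/\beta}$, which lies
in $[D(1)^{-1/\beta},s]$. Since $D(t)\ge D(s)(t/s)^\beta$ for $t\le s$,
\[
\log\Phi'(s)\ge\int_{t_0}^s(D(t)-1)\frac{dt}t-C
\ge\frac{D(s)-1-\log D(s)}\beta-C\ge D(s)-C .
\]
Since $D(x)/x$ is nonincreasing, it follows that for $1\le s\le v$,
\[
\Phi'(v+s)\le\Phi'(v)e^{D(s)}\le C\Phi'(v)\Phi'(s).
\]
By symmetry the outer inequality holds for all $s,v\ge1$. Consequently
\[
\frac{\Phi(v+z)-\Phi(v)}{\Phi'(v)}\le C\big(1+\Phi(z^+)\big),
\qquad v\ge1,\ z\ge-v .
\]
The left side tends to $z$ as $v\to\infty$, because $D(v)/v\to0$ and
$D(v+s)/D(v)\to1$ locally uniformly in $s$. Fatou's lemma gives
\eqref{eq:super}.

Put $V_n=v_0+\varepsilon(m+V+W_1+\dots+W_n)$. Then $V_n\ge v_0$ for $n<N$, so
$\Phi(V_{n\wedge N})$ is a nonnegative supermartingale. Its initial mean is
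finite for small $\varepsilon$. Finally, $N<\infty$ almost surely and
$V_N\ge\varepsilon c(\sigma_1+\dots+\sigma_N)$.
\end{proof}

We realize a chain over $A$ as follows. Given the phase path, draw independent
pairs $(X_t,X_t')$, $t\ge1$. On a transition $(J_{t-1},J_t)=(i,j)$, the
marginal laws are $A_k(i,j)/A(i,j)$, $k\in\mathbb Z$, and $B_k(i,j)/A(i,j)$,
$k\ge0$. Take $X_t'=X_t^+$ for a reflected chain, and take the two
conditionally independent otherwise. Set $Z_t=(Z_{t-1}+X_t)^+$ if
$Z_{t-1}>0$, and $Z_t=X_t'$ if $Z_{t-1}=0$.

Let $\zeta_t=\max(X_t^+,X_t')$. Then (M) says that $\zeta_1\in L^\Phi$ under
$\p_\mu$. Under $\p_o$, the cycles of $(J_t,X_t,X_t')$ between visits to $o$
are i.i.d. Put
\[
Y=\sum_{t=1}^\sigma X_t,\qquad U=\sum_{t=1}^\sigma\zeta_t .
\]
Call a nonnegative function $H$ of the cycle a \emph{majorant} if, for every
initial level,
\[
Y\le H\quad\text{and}\quad Z_\sigma\le\max(Z_0+Y,H).
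\]
By considering the last visit to level $0$, if there is one, we see that $U$
is a majorant.

\begin{Lem}\label{lem:cycle}
A stable chain is positive recurrent. It is $\Phi$-ergodic if $\sigma$ and
some majorant $H$ belong to $L^\Phi$ under $\p_o$.
\end{Lem}

\begin{proof}
The cycle formula gives $\e_oY=\sum_kka_k/\mu(o)<0$ and $\e_oU<\infty$. Let $H$
be an integrable majorant, and choose an integer $m$ with
$\e_o\max(Y,H-m)<0$. Start in $F=\{0,\dots,m\}\times\{o\}$. After the first
cycle the level is at most $m+H_1$. If the $n$th cycle starts above level
$m$, it changes the level by at most $\max(Y_n,H_n-m)$. So the number of
further cycles needed to reach $F$ is at most the time at which a random walk
with these increments, started at $H_1$, enters $(-\infty,0]$.

With $H=U$, Wald's identity gives $\e_x\tau_F<\infty$ for $x\in F$. This
proves the first assertion. The second follows from Lemmas~\ref{lem:walk}
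and~\ref{lem:solid}.
\end{proof}

\section{Lower bounds for the stationary tail}

Our lower bound balances upward and downward movements in equilibrium.

\begin{Lem}\label{lem:flux}
Let $V_0,V_1\ge0$ have the same law, and suppose that
$\e[(V_0-V_1)^+\mid V_0]\le m$ for a constant $m>0$. Then, for all
$\varepsilon>0$,
\[
\varepsilon m\,\e\Phi'(\varepsilon V_0)\ge
\e\Phi\big(\varepsilon(V_1-V_0)^+\big).
\]
\end{Lem}

\begin{proof}
Let $g(v)=\min(\Phi(\varepsilon v),r)$. Since $g(V_1)-g(V_0)$ has mean zero
and $\Phi$ is convex,
\[
\e\big(g(V_1)-g(V_0)\big)^+=\e\big(g(V_0)-g(V_1)\big)^+
\le\varepsilon m\,\e\Phi'(\varepsilon V_0).
\]
Let $r\to\infty$, and use Fatou's lemma and $\Phi(x+y)-\Phi(x)\ge\Phi(y)$.
\end{proof}

We first record what remains true over every phase process. The implication
from (E) to (T) is the argument of Jarner and Tweedie~\cite{JT}.

\begin{Thm}\label{thm:tail}
Let $\Phi$ be a rate. For every regular chain,
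\textup{(E)}$\Rightarrow$\textup{(T)}$\Rightarrow$\textup{(M)}. The
implication \textup{(T)}$\Rightarrow$\textup{(E)} holds for all regular chains
over $A$ if and only if $A$ is $\Phi$-ergodic.
\end{Thm}

\begin{proof}
Assume (E), and let $x=(0,o)$. Kac's formula
$\p_\pi(\tau_x=t)=\pi(x)\p_x(\tau_x\ge t)$ and the inequality
$y\Phi'(y)\le\Phi(2y)$ give, for small $\varepsilon$,
\[
\e_\pi\Phi'(\varepsilon\tau_x)\le
\varepsilon^{-1}\e_x\Phi(2\varepsilon\tau_x)<\infty .
\]
From level $k\ge1$ we have $\tau_x>k/(2b)$ with probability at least $1/2$, by
\eqref{eq:down} and Markov's inequality for the sum of the downward jumps.
This gives (T). Next, Lemma~\ref{lem:flux} for the stationary pair
$(Z_0,Z_1)$ shows that (T) implies (M), because $(Z_1-Z_0)^+=X_1^+$.

Suppose that $A$ is $\Phi$-ergodic and (T) holds. Let $H$ be the final level
of a cycle started at level $0$. For a reflected chain,
$Z_\sigma=\max(Z_0+Y,H)$ and $H\ge Y$, so $H$ is a majorant. Start from
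$\pi(\,\cdot\mid J=o)$. Then $Z_0$ and $Z_\sigma$ have the same law, and $Z_0$
is independent of the cycle. Also $(Z_0-Z_\sigma)^+\le Y^-$, which is
integrable. By Lemma~\ref{lem:flux}, $(Z_\sigma-Z_0)^+\in L^\Phi$. Restricting
to $\{Z_0=0\}$ gives $H\in L^\Phi$, and Lemma~\ref{lem:cycle} gives (E).

Conversely, take the reflected chain with $A_k=p_kA$, where
\begin{equation}\label{eq:p}
p_{-1}=\tfrac12,\qquad p_0=p_1=\tfrac14,\qquad p_k=0\text{ otherwise}.
\end{equation}
Its stationary level is geometric, so (T) holds. Its return time to $(0,o)$ is
at least $\sigma$, so (E) forces $A$ to be $\Phi$-ergodic.
\end{proof}

The next theorem is the main construction. Large batches arrive while the
phase is in a rare set that it is slow to leave.

\begin{Thm}\label{thm:counter}
Let $\Phi$ be a rate, and suppose that $A$ is not $\Phi$-expanding. Then there
is a regular chain of $M/G/1$ type over $A$ such that
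\[
\sum_{k\ge1}\Phi(\lambda k)a_k<\infty\ \text{ for all }\lambda>0,
\qquad
\sum_{k\ge1}\Phi'(\varepsilon k)\pi_k\be=\infty\ \text{ for all }\varepsilon>0 .
\]
In particular, \textup{(M)} holds while \textup{(E)} and \textup{(T)} fail.
\end{Thm}

\begin{proof}
Put $n_r=2^{r^2}$ for $r\ge1$. Since Definition~\ref{def:exp} fails for
$n=n_r$ and $c=1$, there are sets $S_r$ such that $x_r=x_{S_r}$ satisfies
\begin{equation}\label{eq:sets}
s_{n_r}(S_r)>e^{-D(x_r)},\qquad x_r\ge2^{r+2},\qquad
x_r\mu(S_r)=\frac{x_r}{\Phi(x_r)}\le\frac18 .
\end{equation}
As $\mu(S_r)\to0$, each phase belongs to finitely many of them. Define
\[
f(i)=\max_{r:\,i\in S_r}\lfloor2^{-r}x_r\rfloor,\qquad
q(i)=\min_{r:\,i\in S_r}\frac1{2n_r},
\]
with $f(i)=0$ and $q(i)=1/2$ if $i$ belongs to none. Consider the reflected
chain with
\[
A_k(i,j)=\big(q(i)p_k+(1-q(i))p_{k-f(i)}\big)A(i,j),
\]
where $p_k$ is given by \eqref{eq:p}. In phase $i$ the level takes a step of
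law $(p_k)$ and receives a batch of size $f(i)$, which is omitted with
probability $q(i)$.

The steps $-1,0,1$ are possible on every phase transition, so the chain is
irreducible and aperiodic. By \eqref{eq:sets}, $\mu(f)\le1/8$, so the drift is
at most $-1/8$. No step is below $-1$. The chain is therefore regular and of
$M/G/1$ type. For any $\lambda>0$,
\[
\sum_i\mu(i)\Phi(\lambda f(i))\le
\sum_r\frac{\Phi(\lambda2^{-r}x_r)}{\Phi(x_r)}<\infty,
\]
since by convexity the $r$th term is at most $\lambda2^{-r}$ once
$2^r\ge\lambda$. As $X_1\le f(J_0)+1$, the first assertion follows.

Now run the chain in equilibrium. Consider the event that
$J_0,\dots,J_{n_r}\in S_r$ and none of the first $n_r$ batches is omitted. Its
probability is at least $e^{-D(x_r)}/(2\Phi(x_r))$. On this event,
\[
Z_{n_r}-Z_0\ge n_r(2^{-r}x_r-2)\ge n_r2^{-r-1}x_r .
\]
On the other hand, $Z_0-Z_{n_r}\le n_r$ always. Fix $\varepsilon>0$ and put
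$\lambda_r=\varepsilon n_r2^{-r-1}$, which exceeds $e$ for large $r$.
Lemma~\ref{lem:flux} and \eqref{eq:growth} give
\[
\varepsilon n_r\,\e_\pi\Phi'(\varepsilon Z_0)
\ge\frac{\Phi(\lambda_rx_r)}{2\Phi(x_r)}\,e^{-D(x_r)}
\ge\frac12\Big(\frac{\lambda_r}e\Big)^{D(x_r)}
\ge\frac12\Big(\frac{\lambda_r}e\Big)^{D(0)} .
\]
The last expression is $2^{D(0)r^2-O(r)}$, and $D(0)>1$. Divide by $n_r$ and
let $r\to\infty$ to obtain $\e_\pi\Phi'(\varepsilon Z_0)=\infty$. By
Theorem~\ref{thm:tail}, (E) fails too.
\end{proof}

A second construction shows why \eqref{eq:down} cannot be replaced by a finite
stationary mean.

\begin{Thm}\label{thm:down}
Let $\Phi$ be a rate. Properties \textup{(M)} and \textup{(E)} are equivalent
for all stable reflected chains over $A$ with $\sum_k|k|a_k<\infty$ only if
$\J$ is finite.
\end{Thm}

\begin{proof}
Let $\J$ be infinite. By Theorem~\ref{thm:counter} we may assume that $A$ is
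$\Phi$-expanding. Then $\sigma\in L^\Phi$ by Lemma~\ref{lem:gap}. We construct
a chain with (E) but not (M).

Choose distinct phases $j_r\ne o$, and write
$q_r=\mu(j_r)(1-A(j_r,j_r))>0$ and $f_r=\lceil2^{-r}/q_r\rceil$. By taking
$\mu(j_r)$ small enough at each stage, we can ensure that
\[
\mu(j_{r+1})\le q_r/4,\qquad f_{r+1}\ge2f_r,\qquad q_r\Phi(f_r/r)\ge1 .
\]
Let $f(j_r)=f_r$, and $f=0$ elsewhere. Take the reflected chain with
\[
X_t=f(J_t)-f(J_{t-1})+\xi_t,
\]
where the $\xi_t$ are i.i.d., independent of the phases, and
$\p(\xi_t=1-k)=\frac14(\frac34)^k$ for $k\ge0$.

Any phase transition can end at level $0$. Along a phase path of length $t$
from $(0,o)$, the choice $\xi\equiv1$ leads to a level at least $t$, and
lowering the last $\xi$ gives any smaller level. So the chain is irreducible
and aperiodic. We have $\e_\mu|f(J_1)-f(J_0)|\le2\sum_rq_rf_r<\infty$.
Truncating $f$ shows that this difference has mean zero, so the drift is
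$\e\xi_1=-2$.

Since $f\ge0=f(o)$, the sum of the $X_t$ over any final segment of a cycle is
at most $\sigma$. Thus $\sigma$ is a majorant, and Lemma~\ref{lem:cycle} gives
(E). Finally, $\sum_{s>r}\mu(j_s)\le q_r/3$, and entering $j_r$ from outside
$\{j_s:s\ge r\}$ raises $f$ by at least $f_r/2$. Hence
$\p_\mu(X_1\ge f_r/2)\ge q_r/6$. It follows that
$\Phi(\varepsilon f_r/2)\p_\mu(X_1\ge f_r/2)$ does not tend to zero for any
$\varepsilon>0$, so (M) fails.
\end{proof}

\section{Geometric ergodicity}

A nonnegative sequence $\{c_k\}_{k\ge1}$ is \emph{light-tailed} if
$\sum_kc_kz^k<\infty$ for some $z>1$. Sufficiency in the next theorem uses the
classical Feynman--Kac estimate for hyperbounded operators; compare
\cite{Gross,Wu}.

\begin{Thm}\label{thm:geo}
The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] Some power of $A$ is hyperbounded.
\item[\textup{(ii)}] Every stable chain over $A$ with light-tailed
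$\{a_k\}_{k\ge1}$ and $\{b_k\}_{k\ge1}$ is geometrically ergodic.
\item[\textup{(iii)}] For every regular chain over $A$, geometric ergodicity,
a light tail of $\{a_k\}_{k\ge1}$, and a light tail of $\{\pi_k\be\}_{k\ge1}$
are equivalent.
\end{itemize}
If \textup{(i)} fails, there is a regular chain of $M/G/1$ type over $A$, with
$\sum_{k\ge1}a_kz^k<\infty$ for every $z>0$, that is not geometrically ergodic
and whose stationary level is not light-tailed.
\end{Thm}

\begin{proof}
Let $\Phi$ be the geometric rate. By Lemma~\ref{lem:ident}(b), (i) says that
$A$ is $\Phi$-expanding. Theorem~\ref{thm:counter} gives the last assertion,
and hence (iii)$\Rightarrow$(i). Theorem~\ref{thm:tail} gives
(ii)$\Rightarrow$(iii).

Assume that $\|A^n\|_{p\to2}<\infty$, and take a chain as in (ii). Define
$r>2$ by $1/p=1/2+1/r$, and choose $\theta>0$ with
$\e_\mu e^{r\theta\zeta_1}<\infty$. Put
\[
M(i,j)=\e_i[e^{\theta\zeta_1};J_1=j],\qquad
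h(i)=(\e_ie^{2\theta\zeta_1})^{1/2}.
\]
Jensen's inequality gives $\|h\|_r<\infty$. The Cauchy--Schwarz inequality
gives $|Mv|\le h\,(A|v|^2)^{1/2}$, and $\|(A|v|^2)^{1/2}\|=\|v\|$. So
$\|A^nM\|\le\|A^n\|_{p\to2}\|h\|_r$ by H\"older's inequality. Hence, for
$m\ge1$,
\[
\e_\mu\exp\Big(\theta\sum_{k=1}^m\zeta_{k(n+1)}\Big)=\mu(A^nM)^m\be\le C^m .
\]
Put $\theta'=\theta/(n+1)$. Apply H\"older's inequality over the residue
classes modulo $n+1$, and use stationarity, to obtain
$\e_\mu\exp(\theta'\sum_{t\le m}\zeta_t)\le C^m$. For $0<s<1$ it follows that
\[
\e_oe^{s\theta'U}\le
\sum_{m\ge1}\big(C^m/\mu(o)\big)^s\,\p_o(\sigma=m)^{1-s}.
\]
This is finite for small $s$, by Lemma~\ref{lem:gap}. Lemma~\ref{lem:cycle}
now gives (ii).
\end{proof}

\section{Strong ergodicity}

In this section only, we replace the first equality in \eqref{eq:blocks} by
$\sum_kA_k\le A$, and we do not assume stability. The defect $A-\sum_kA_k$
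gives the probabilities of jumps that reach level $0$ from every positive
level. An irreducible aperiodic chain is strongly ergodic if and only if
$\sup_x\e_x\tau_F<\infty$ for one, and then every, nonempty finite set $F$
\cite[Theorem~16.0.2]{MT}.

\begin{Thm}\label{thm:strong}
The statement ``$P$ is strongly ergodic if and only if $\sum_kA_k$ is not
stochastic'' holds for all these chains over $A$ if and only if $A$ is
strongly ergodic.
\end{Thm}

\begin{proof}
If $\sum_kA_k$ is stochastic, then under $\p_{(k,o)}$ the hitting time of a
finite set tends to infinity in probability as $k\to\infty$. So $P$ is not
strongly ergodic, whatever $A$ is.

Let $A$ be strongly ergodic, and let the defect have a positive entry $(i,j)$.
Choose $t\ge1$ with $\inf_{i'}A^t(i',i)>0$. From every state, the chain visits
$\{(0,i),(0,j)\}$ by time $t+1$ with probability bounded away from zero. Thus
$P$ is strongly ergodic.

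If $A$ is not strongly ergodic, then $\sup_i\e_i\sigma=\infty$. With $p_k$ as
in \eqref{eq:p}, take $A_k(i,j)=p_kA(i,j)$ for $j\ne o$, and
$A_k(i,o)=p_kA(i,o)/2$. Let $B_0=3A/4$ and $B_1=A/4$. This chain is
irreducible and aperiodic, and its defect is nonzero. From $(k,i)$ it needs at
least $\min(k,\sigma)$ steps to reach level $0$, so it is not strongly
ergodic.
\end{proof}

\section{Polynomial and intermediate ergodicity}

We first bound the number of large jumps in a cycle, and then add the
contributions of the different jump sizes.

\subsection{Bounds for the number of large jumps}

Assume (M). Choose $\varepsilon_0>0$ such that
$\tilde\zeta_t=\varepsilon_0\zeta_t$ satisfies
$\e_\mu\Phi(\tilde\zeta_1)\le1$. Put
\[
p(x)=\p_\mu(\tilde\zeta_1\ge x)\le1/\Phi(x),\qquad
N(x)=\#\{1\le t\le\sigma:\tilde\zeta_t\ge x\}.
\]

\begin{Lem}\label{lem:visits}
If $A$ is $\Phi$-expanding, there are $n\ge1$ and $c_2,x_0>0$ such that, for
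$x\ge x_0$,
\[
\p_o(N(x)\ge1)\le\frac{p(x)}{\mu(o)},\qquad
\p_o(N(x)\ge k)\le\frac{p(x)}{\mu(o)}\,e^{-c_2kD(x)}\quad(k\ge n+2).
\]
\end{Lem}

\begin{proof}
The cycle formula
\begin{equation}\label{eq:occ}
\sum_{t\ge1}\p_o(\sigma\ge t,J_{t-1}=i)=\mu(i)/\mu(o)
\end{equation}
gives $\e_oN(x)=p(x)/\mu(o)$, and hence the first bound.

Take $n,c_1,x_0$ from Lemma~\ref{lem:op} with $\eta=1/\|G\|$. Let
$M(i,j)=\p_i(\tilde\zeta_1\ge x,J_1=j)$ and $w=M\be$, so that $\mu(w)=p(x)$.
For $v\ge0$ we have $Mv\le\sqrt w\,(Av^2)^{1/2}$. Since $K\le A$ entrywise,
\begin{gather*}
\mu Mv\le p(x)^{1/2}\|v\|,\qquad \|GK^nM\|\le e^{-c_1D(x)},\\
\|GK^nM\be\|\le p(x)^{1/2}e^{-c_1D(x)}.
\end{gather*}

Let $m=\lfloor(k-1)/(n+1)\rfloor\ge1$. If $N(x)\ge k$, there are times
$t_0<\dots<t_m\le\sigma$, with gaps at least $n+1$, at which
$\tilde\zeta_t\ge x$. The phase avoids $o$ between these times. Sum over $t_0$
using \eqref{eq:occ}, and over each gap using $\sum_{s\ge n}K^s=GK^n$. The
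expected number of such tuples is at most
\[
\frac{\mu M(GK^nM)^m\be}{\mu(o)}\le\frac{p(x)}{\mu(o)}\,e^{-c_1mD(x)} .
\]
Since $m\ge k/(2n+2)$, the second bound follows.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{Thm}\label{thm:sub}
For a subgeometric rate $\Phi$, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $A$ is $\Phi$-expanding.
\item[\textup{(ii)}] \textup{(M)} implies \textup{(E)} for every stable chain
over $A$.
\item[\textup{(iii)}] \textup{(M)}, \textup{(E)} and \textup{(T)} are
equivalent for every regular chain over $A$.
\end{itemize}
\end{Thm}

\begin{proof}
Theorem~\ref{thm:tail} gives (ii)$\Rightarrow$(iii), and
Theorem~\ref{thm:counter} gives (iii)$\Rightarrow$(i). Assume (i), and take a
stable chain satisfying (M). By Lemmas~\ref{lem:gap} and~\ref{lem:cycle}, it
suffices to show that $U\in L^\Phi$.

Use the constants of Lemma~\ref{lem:visits}. Put $x_j=2^jx_0$ and $N_j=N(x_j)$
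for $j\ge0$. Choose $\gamma>1$ with $\gamma\beta<1$, and let
$V=\max_jx_jN_j^\gamma$. Then $N_j\le(V/x_j)^{1/\gamma}$, and $N_j=0$ when
$x_j>V$. Therefore
\[
\varepsilon_0U\le x_0\sigma+2\sum_jx_jN_j
\le x_0\sigma+2V\sum_{j:\,x_j\le V}(x_j/V)^{1-1/\gamma}\le x_0\sigma+CV .
\]
It remains to show that $V\in L^\Phi$.

Choose $k_0\ge n+2$ such that $k^{\gamma\beta}/\beta\le c_2k/2$ for
$k\ge k_0$, and put $\varepsilon=k_0^{-\gamma}$. For $k\le k_0$ we have
$\Phi(\varepsilon x_jk^\gamma)\le\Phi(x_j)$. For $k>k_0$, \eqref{eq:growth}
gives $\Phi(\varepsilon x_jk^\gamma)\le\Phi(x_j)e^{c_2kD(x_j)/2}$. By
Lemma~\ref{lem:visits}, $\Phi(0)=0$ and $D\ge1$,
\[
\e_o\Phi(\varepsilon x_jN_j^\gamma)\le
\frac{\Phi(x_j)p(x_j)}{\mu(o)}\Big(1+\sum_{k>k_0}e^{-c_2k/2}\Big).
\]
Sum over $j$. Since $\Phi(x_{j+1})\ge2\Phi(x_j)$,
\[
\e_o\Phi(\varepsilon V)\le C\sum_j\Phi(x_j)p(x_j)
\le2C\,\e_\mu\Phi(\tilde\zeta_1)<\infty.\qedhere
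\]
\end{proof}

Lemma~\ref{lem:ident} now gives the following.

\begin{Cor}\label{cor:poly}
Let $l>1$. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $A$ has a spectral gap in $L^2(\mu)$.
\item[\textup{(ii)}] Every stable chain over $A$ with
$\sum_{k\ge1}k^l(a_k+b_k)<\infty$ is ergodic of degree $l$.
\item[\textup{(iii)}] For every regular chain over $A$, ergodicity of degree
$l$ is equivalent to $\sum_{k\ge1}k^la_k<\infty$, and also to
$\sum_{k\ge1}k^{l-1}\pi_k\be<\infty$.
\end{itemize}
\end{Cor}

\begin{Cor}
Let $0<\beta<1$. Statements \textup{(ii)} and \textup{(iii)} of
Theorem~\ref{thm:sub} hold for the rate $\exp(x^\beta)$ if and only if some
power of $A$ is hyperbounded.
\end{Cor}

\begin{remark}
Over a given phase process, the polynomial criterion is therefore valid for
all degrees $l>1$ or for none. Its analogue for a single stretched exponential
rate already forces the geometric criterion.
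\end{remark}

\section{Examples}

A kernel with a hyperbounded power has a spectral gap, by
Lemmas~\ref{lem:ident} and~\ref{lem:gap}. So does a strongly ergodic kernel,
since $s_n(S)\le\sup_iA^n(i,S)$. A spectral gap implies geometric ergodicity.
The examples show that these implications are strict, and that the first two
properties are incomparable. We say that the $\Phi$-criterion \emph{holds} if
(M) implies (E) for all stable chains over $A$.

\begin{Ex}[A single-server queue as the phase]
Let $A$ move on $\mathbb Z_+$ up with probability $p>0$ and, except at $0$,
down with probability $q>p$, where $p+q<1$. Otherwise it stays put. Since
$\mu(k)$ is proportional to $(p/q)^k$, the flow out of the lowest point of an
interval $I\not\ni0$ is at least $(q-p)\mu(I)$. Hence $s_1(S)\le1-(q-p)$ if
$0\notin S$. But $s_n(\{k\})\ge(1-p-q)^n$ for all $k$. So the $\Phi$-criterion
holds exactly when $D$ is bounded, that is, for rates of polynomial growth.

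The same conclusion holds for $A=(I+\Pi)/2$ on any infinite set, since
$\|A^n-\Pi\|=2^{-n}\le s_n(\{i\})$. This kernel is reversible and strongly
ergodic.
\end{Ex}

\begin{Ex}[An infinite-server queue as the phase]
Let $J_{t+1}$ be the sum of independent Binomial$(J_t,p)$ and
Poisson$(\lambda)$ variables, where $0<p<1$ and $\lambda>0$. This chain is
reversible, with a Poisson stationary law. The $\Phi$-criterion holds if and
only if
\begin{equation}\label{eq:inf}
D(x)=O\big(\log\Phi(x)/\log\log\Phi(x)\big).
\end{equation}
Indeed, let $k=\min S$ and $v(i)=2^i$. Reversibility and the inequality
$2\le v(i)/v(j)+v(j)/v(i)$ give
\[
s_1(S)\le\sup_{i\in S}\frac{(Av)(i)}{v(i)}=e^\lambda\Big(\frac{1+p}2\Big)^k .
\]
Also $\log\Phi(x_S)\le\log(1/\mu(k))\sim k\log k$. Together these show that
\eqref{eq:inf} implies expansion. Conversely,
$s_n(\{k\})\ge(p^ke^{-\lambda})^n$, so expansion gives $D(x_{\{k\}})=O(k)$.
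Monotonicity of $D$ then gives \eqref{eq:inf}. In particular, the criterion
holds for every $\exp((\log x)^a)$, $a>1$, and fails for every
$\exp(x^\beta)$, $0<\beta\le1$.
\end{Ex}

\begin{Ex}[Hyperbounded but not strongly ergodic]
Let $A$ move from $k\in\mathbb Z_+$ to $k+1$ with probability $\exp(-2^k)$,
and to $(k-1)^+$ otherwise. Then $\mu(k)$ is comparable to $\exp(-2^k)$. If
$k=\min S\ge1$, then
$\p_\mu(J_0,J_1\in S)\le2\mu([k+1,\infty))\le C\mu(S)^2$. So the geometric
criterion holds. The criterion for strong ergodicity fails, since reaching $0$
from $k$ takes at least $k$ steps.
\end{Ex}

\begin{Ex}[Geometrically ergodic without a gap]
From $o$, choose $k\ge1$ with probability $2^{-k}$, pass through $k-1$ phases
reserved for this value of $k$, and return to $o$. H\"aggstr\"om~\cite{Hag}
used a similar chain as a counterexample for the central limit theorem. Here
$\sigma$ is geometric, so by Theorem~\ref{thm:tail}, (E) and (T) are
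equivalent for all regular chains and all rates. However, the set $S_k$ of
phases reserved for $k$ satisfies $s_n(S_k)\ge1-n/(k-1)$. Thus the
$\Phi$-criterion fails for every rate.
\end{Ex}

\begin{thebibliography}{99}\small

\bibitem{AdBe} R.~Adamczak and W.~Bednorz, Orlicz integrability of additive
functionals of Harris ergodic Markov chains, in \emph{High Dimensional
Probability VII}, Birkh\"auser, 2016.

\bibitem{AlBu} G.~Alsmeyer and F.~Buckmann, Fluctuation theory for Markov
random walks, \emph{J. Theoret. Probab.} 31 (2018); arXiv:1608.08377.

\bibitem{BBH} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer and
Y.~Zhou, Hypercontractivity, sum-of-squares proofs, and their applications,
\emph{Proc. STOC}, 2012.

\bibitem{DR} D.~J. Daley and T.~Rolski, Finiteness of waiting-time moments in
general stationary single-server queues, \emph{Ann. Appl. Probab.} 2 (1992).

\bibitem{DFMS} R.~Douc, G.~Fort, E.~Moulines and P.~Soulier, Practical drift
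conditions for subgeometric rates of convergence, \emph{Ann. Appl. Probab.}
14 (2004).

\bibitem{FP} S.~Foss and T.~Prasolov, Moments of the first descending epoch
for a random walk with negative drift, \emph{Statist. Probab. Lett.} 189
(2022), 109547.

\bibitem{Gross} L.~Gross, Logarithmic Sobolev inequalities, \emph{Amer. J.
Math.} 97 (1975).

\bibitem{Hag} O.~H\"aggstr\"om, On the central limit theorem for geometrically
ergodic Markov chains, \emph{Probab. Theory Related Fields} 132 (2005).

\bibitem{HM} B.~H{\o}jgaard and J.~R. M{\o}ller, Convergence rates in matrix
analytic models, \emph{Stochastic Models} 12 (1996).

\bibitem{JT} S.~F. Jarner and R.~L. Tweedie, Necessary conditions for
geometric and polynomial ergodicity of random-walk-type Markov chains,
\emph{Bernoulli} 9 (2003).

\bibitem{KW} J.~Kiefer and J.~Wolfowitz, On the characteristics of the general
queueing process, with applications to random walk, \emph{Ann. Math.
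Statist.} 27 (1956).

\bibitem{KST} D.~P. Kroese, W.~R.~W. Scheinhardt and P.~G. Taylor, Spectral
properties of the tandem Jackson network, seen as a quasi-birth-and-death
process, \emph{Ann. Appl. Probab.} 14 (2004).

\bibitem{LS} G.~F. Lawler and A.~D. Sokal, Bounds on the $L^2$ spectrum for
Markov chains and Markov processes: a generalization of Cheeger's inequality,
\emph{Trans. Amer. Math. Soc.} 309 (1988).

\bibitem{MTZZ} Y.~Mao, Y.~Tai, Y.~Q. Zhao and J.~Zou, Ergodicity for the
$GI/G/1$-type Markov chain, arXiv:1208.5225, 2012.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic
Stability}, Springer, 1993.

\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal, Variance bounding Markov
chains, \emph{Ann. Appl. Probab.} 18 (2008).

\bibitem{Shao} Q.-M. Shao, Maximal inequalities for partial sums of
$\rho$-mixing sequences, \emph{Ann. Probab.} 23 (1995).

\bibitem{Wu} L.~Wu, Uniformly integrable operators and large deviations for
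Markov processes, \emph{J. Funct. Anal.} 172 (2000).

\end{thebibliography}
\end{document}
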